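\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\operatorname{\mathsf{Prob}}}
\newcommand{\bc}{\boldsymbol c}
\newcommand{\bm}{\boldsymbol m}
\newcommand{\cd}{\bc_{\mathsf{det}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rt}{^{\mathsf T}}

\title{\bf Sharp componentwise condition estimates for\\ Gaussian triangular and sparse matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\footnotesize {\bf Abstract.}\quad
For an $n\times n$ triangular matrix with independent standard Gaussian entries, and a Gaussian right-hand side, we show that the mixed condition numbers of inversion and of equation solving (in entrywise $p$-norms) are asymptotic in probability to $\alpha n\ln n$, with $\alpha$ explicit. The componentwise condition numbers have orders $n\ln^2n$ and $n\ln n$. The expected logarithms are found up to $o(1)$ in the mixed case and $O(1)$ in the componentwise case. For Gaussian matrices with any zero pattern allowing invertibility, we improve the componentwise tail bounds of Cheung and Cucker to bounds that are optimal, up to constants, in terms of the dimension and the number of nonzero entries.}
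\end{quote}

\section{Introduction}

Substitution usually solves a triangular system far more accurately than the normwise condition number predicts. Wilkinson~\cite{W} observed this, and Higham~\cite{H} related it to the componentwise nature of the backward error. Random matrices make the contrast quantitative. Let $L_n$ be lower triangular and let $b_n\in\R^n$, with all free entries independent and $N(0,1)$. Viswanath and Trefethen~\cite{VT} proved that the normwise condition number of $L_n$ is $2^{n+o(n)}$ almost surely.

Cheung and Cucker~\cite{CC} showed that componentwise perturbations are much less harmful. Write $\bm^\dagger,\bc^\dagger$ for the mixed and componentwise condition numbers of inversion, and $\bm,\bc$ for those of equation solving. Their main result bounds $\E\ln\bm^\dagger(L_n)$ and $\E\ln\bc^\dagger(L_n)$ by $6\ln n+O(1)$, and $\E\ln\bm(L_n,b_n)$ and $\E\ln\bc(L_n,b_n)$ by $5\ln n+O(1)$. See also \cite[Ch.~3]{BC}. Their later smoothed analysis~\cite{CC2} has the same exponents, and we know of no better ones. Experiments reported in~\cite[\S6]{CC} suggested slopes near $3$ for $\bc^\dagger$ and $1.5$ for $\bm^\dagger$.

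We determine all four quantities. The asymptotic slope is $1$ in each case:
\begin{equation}\label{eq:main}
\begin{aligned}
\E\ln\bm^\dagger(L_n),\ \E\ln\bm(L_n,b_n)&=\ln n+\ln\ln n+\ln\alpha+o(1),\\
\E\ln\bc(L_n,b_n)&=\ln n+\ln\ln n+O(1),\\
\E\ln\bc^\dagger(L_n)&=\ln n+2\ln\ln n+O(1).
\end{aligned}
\end{equation}
The mixed numbers here refer to any entrywise $p$-norm, and $\alpha\approx0.79$ is defined in~\eqref{eq:alpha}. These estimates are Corollary~\ref{cor:tri} and Theorem~\ref{th:mixed}. Theorem~\ref{th:tri} also gives the tails of both componentwise numbers, up to constant factors, at every threshold.

The results of~\cite{CC} hold for Gaussian matrices supported on any pattern $S$ that allows invertibility. Theorem~\ref{th:sparse} improves them in the same generality. Up to absolute constants, the bounds for the probability of exceeding $t$ compare as follows.
\[
\begin{array}{l|ccc}
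 &\bc^\dagger(A)&\bc(A,b)&\bm^\dagger(A),\ \bm(A,b)\\ \hline
\text{\cite{CC}}&n^2|S|^2/t&n|S|^2/t&\text{as for }\bc^\dagger,\ \bc\\
\text{this paper}&n^2\sqrt{n|S|}/t&n\sqrt{n|S|}/t&\sqrt{n|S|}\,(\ln t)/t
\end{array}
\]
The first two new bounds are attained as $t\to\infty$, up to constants, by block cyclic patterns ranging from $6n$ to $n^2$ entries (Proposition~\ref{prop:opt}).

From~\cite{CC} we take the reduction to determinants by Cramer's rule and the device of conditioning on all columns but one. From~\cite{VT} we take the recursion for the norm of a column of $L_n^{-1}$. We add two ingredients. One is an asymptotically exact tail formula for the condition number of a sparse determinant. The other is a locality property: the sensitivity of an entry of $L_n^{-1}$ to a column of $L_n$ is nearly determined by a diagonal block of size $O(\ln n)$. Locality rests on the alignment of vectors caused by a gap between Lyapunov exponents, a classical mechanism for random matrix products~\cite{BL}.

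\section{Preliminaries}

The letters $C,c$ denote positive absolute constants that may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$. Let $[n]=\{1,\dots,n\}$.

A pattern $S\subseteq[n]^2$ is \emph{admissible} if some invertible matrix vanishes outside $S$. This forces $|S|\ge n$. We write $A\sim\mathcal R_S$ if the $a_{ij}$ with $(i,j)\in S$ are independent $N(0,1)$ and the other entries are zero. For admissible $S$ such a matrix is almost surely invertible, and we put $A^{-1}=\Gamma=(\gamma_{ij})$. The vector $b\sim N(0,\mathrm{Id}_n)$ is independent of $A$. Deleting row $\ell$ and column $k$ of $A$ gives $A_{(\ell k)}$, and replacing column $k$ by $b$ gives $R_k$.

\medskip\noindent{\bf Definition.}
Let $F$ be a rational function of the data $(a_e)$, with values in a normed space. Its mixed condition number is
\[
\bm_F=\max_{|\eps_e|\le1}\ \Big\|\sum_e\eps_ea_e\,\partial_eF\Big\|\Big/\|F\|.
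\]
For scalar $F$ this equals $\bc_F=\sum_e|a_e\partial_eF|/|F|$. If $F$ vanishes identically on the pattern, we set $\bc_F=0$. We put
\[
\cd=\bc_{\det},\quad \bc_{k\ell}=\bc_{\gamma_{k\ell}},\quad
\bc^\dagger(A)=\max_{k,\ell}\bc_{k\ell},\quad \bc(A,b)=\max_k\bc_{(A^{-1}b)_k}.
\]
Finally, $\bm^\dagger(A)$ and $\bm(A,b)$ are the mixed numbers of $A^{-1}$ and $A^{-1}b$.
\medskip

These agree almost surely with the quantities defined by limits in~\cite{CC}. Scaling the data shows that $\bc^\dagger,\bc,\bm^\dagger,\bm\ge1$. For scalar $G$ the quotient rule gives
\begin{equation}\label{eq:quot}
|\bc_{F/G}-\bc_F|\le\bc_G,\qquad \bm_{F/G}\le\bm_F+\bc_G .
\end{equation}
Tail bounds become bounds in expectation through
\begin{equation}\label{eq:int}
\E\ln X=\int_1^\infty\Prob\{X>t\}\,\frac{dt}t\qquad(X\ge1).
\end{equation}

\begin{lemma}\label{lem:one}
If $\xi\sim N(0,1)$, $r\ge0$, $\beta\in\R$ and $t\ge3$, then
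\[
\E\min\Big\{1,\frac{r+|\xi|}{t|\xi+\beta|}\Big\}\le C(1+r)\frac{\ln t}t .
\]
\end{lemma}

\begin{proof}
The regions $|\xi+\beta|\le1/t$ and $|\xi+\beta|\ge1$ contribute at most $1/t$ and $(1+r)/t$. The product of $r+|\xi|$ and the Gaussian density is at most $1+r$. Hence the remaining region contributes at most $2(1+r)(\ln t)/t$.
\end{proof}

\section{Determinant Computation}\label{sec:det}

Let $S$ be admissible and $A\sim\mathcal R_S$. Regard the $j$th column $a_j$ as a vector of its $d_j$ free entries. Let $q_j$ be the vector of their cofactors, and let $u_j=q_j/\|q_j\|_2$, with coordinates $u_{ij}$. With $h(x)=|x|\sqrt{1-x^2}$, define
\[
w_j=\big(\E\|u_j\|_1^2\big)^{1/2},\qquad
\omega_j=\frac2\pi\,\E\sum_ih(u_{ij}),\qquad \omega=\sum_j\omega_j .
\]
We have $\omega_j\le w_j$ and $1\le w_j\le\sqrt{d_j}$. In particular $\sum_jw_j\le\sqrt{n|S|}$.

\begin{theorem}\label{th:det}
Let $S$ be admissible, $A\sim\mathcal R_S$, $w\ge\sum_jw_j$ and $t\ge3$.
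\begin{enumerate}
\item[(i)] $\Prob\{\cd(A)>t\}\le Cw(\ln t)/t$.
\item[(ii)] If $t\ge64w\ln^3t$, then
\[
\big|\,t\Prob\{\cd(A)>t\}-\omega\,\big|\le Cw\,(w/t)^{1/3}\ln t ,
\]
and in particular $\Prob\{\cd(A)>t\}\le Cw/t$.
\end{enumerate}
\end{theorem}

Write $\cd(A)=\sum_jZ_j$, where $Z_j$ collects the terms coming from column $j$. Fix $j$ and condition on the other columns, which determine $u_j$. Decompose $a_j=z+\xi u_j$, where $\xi\sim N(0,1)$ and $z$ is an independent standard Gaussian vector in $u_j^\perp$. Then $\det A=\xi\|q_j\|_2$.

Each term $a_e\partial_e\det A$ is a linear form in $a_j$. Consequently
\[
\nu(a_j)=\|q_j\|_2^{-1}\sum_e|a_e\partial_e\det A|
\qquad\text{and}\qquad \nu_j(a_j)=\sum_i|a_{ij}u_{ij}|
\]
are seminorms in $a_j$. They satisfy $\nu_j\le\nu$, $\nu_j(u_j)=1$, and
\[
\cd(A)=\nu(a_j)/|\xi|,\qquad Z_j=\nu_j(a_j)/|\xi| .
\]
The $i$th coordinate of $z$ has conditional variance $1-u_{ij}^2$. Therefore
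\begin{equation}\label{eq:mom}
\sqrt{2/\pi}\;\E\nu_j(z)=\omega_j,\qquad \E\nu_j(z)^2\le w_j^2 .
\end{equation}

\begin{lemma}\label{lem:col}
For $t\ge3$, $\Prob\{Z_j>t\}=\omega_j/t+O(w_j^2/t^2)$.
\end{lemma}

\begin{proof}
The variable $Z_j$ differs from $\nu_j(z)/|\xi|$ by at most $1$. Also, $\Prob\{|\xi|<r\}=\sqrt{2/\pi}\,r+O(r^2)$ for all $r\ge0$. Take $r=\nu_j(z)/(t\pm1)$ and use~\eqref{eq:mom}.
\end{proof}

Instead of a union bound over the columns we use the identity
\begin{equation}\label{eq:part}
t\Prob\{\cd(A)>t\}=\sum_j\E I_j(t),\qquad
I_j(t)=t\,\E_\xi\Big[\frac{Z_j}{\cd(A)}\mathbf 1_{\{\cd(A)>t\}}\Big].
\end{equation}
In the $j$th term, $\E_\xi$ integrates only the variable $\xi$ belonging to column $j$. Put $K_j=\max\{\nu(z),\nu(u_j)\}$, which does not depend on $\xi$.

\begin{lemma}\label{lem:I}
Let $t\ge3$ and $0<\eps\le1/4$.
\begin{enumerate}
\item[(a)] $I_j(t)\le C(1+\nu_j(z))\ln t$.
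\item[(b)] If $K_j\le\eps t$, then $|I_j(t)-\sqrt{2/\pi}\,\nu_j(z)|\le C\eps(1+\nu_j(z))$, and $\cd(A)>t$ forces $|\xi|\le2\eps$.
\item[(c)] $\Prob\{K_j>s\}\le3\Prob\{\cd(A)>s\}$ for all $s>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The integrand is at most $\min\{1,Z_j/t\}$, and $Z_j\le(\nu_j(z)+|\xi|)/|\xi|$. Apply Lemma~\ref{lem:one}.

(b) If $\nu(z)=0$, then $\nu_j(z)=0$ and $\cd(A)=\nu(u_j)<t$, so there is nothing to prove. Otherwise we use $|\nu(a_j)-\nu(z)|\le\eps t|\xi|$. It shows that the set of $\xi\ne0$ with $\cd(A)>t$ lies between the two sets
\[
\Big\{0<|\xi|<\frac{\nu(z)}{(1\pm\eps)t}\Big\}.
\]
On the larger one we have $|\xi|\le4\eps/3$ and $|\nu(a_j)/\nu(z)-1|\le4\eps/3$. Hence the set has Gaussian measure $(1+O(\eps))\sqrt{2/\pi}\,\nu(z)/t$, and on it
\[
\frac{Z_j}{\cd(A)}=\frac{\nu_j(a_j)}{\nu(a_j)}=(1+O(\eps))\,\frac{\nu_j(z)+O(\eps)}{\nu(z)} .
\]
Multiplying these estimates gives the claim.

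(c) By the triangle inequality, $\max_\pm\nu(z\pm\xi u_j)\ge\max\{\nu(z),|\xi|\nu(u_j)\}$. So for $0<|\xi|\le1$, at least one of $\pm\xi$ gives $\cd(A)\ge K_j$. This event therefore has conditional probability at least $\frac12\Prob\{|\xi|\le1\}>\frac13$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:det}]
Part (i) follows from~\eqref{eq:part}, Lemma~\ref{lem:I}(a) and~\eqref{eq:mom}. For (ii), let $\eps=(w/t)^{1/3}\ln t$, so that $\eps\le1/4$ and $3\le\eps t\le t$. Use Lemma~\ref{lem:I}(b) when $K_j\le\eps t$, and (a) otherwise. The Cauchy--Schwarz inequality, (c) and part (i) give
\[
|\E I_j(t)-\omega_j|\le Cw_j\Big(\eps+\ln t\,\sqrt{\Prob\{K_j>\eps t\}}\Big)
\le Cw_j\Big(\eps+\ln t\,\sqrt{\frac{w\ln t}{\eps t}}\Big)=2Cw_j\eps .
\]
Now sum over $j$.
\end{proof}

\section{Matrix Inversion and Linear Equations Solving}

\begin{theorem}\label{th:sparse}
Let $S$ be admissible, $A\sim\mathcal R_S$, $W=\sqrt{n|S|}$ and $t\ge3$. Then
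\[
\Prob\{\bc^\dagger(A)>t\}\le\frac{Cn^2W}t,\qquad \Prob\{\bc(A,b)>t\}\le\frac{CnW}t .
\]
For every norm on the output, $\Prob\{\bm^\dagger(A)>t\}$ and $\Prob\{\bm(A,b)>t\}$ are at most $CW(\ln t)/t$.
\end{theorem}

By~\eqref{eq:int} we obtain the following.

\begin{corollary}
Under the same hypotheses,
\begin{align*}
\E\ln\bc^\dagger(A)&\le\tfrac52\ln n+\tfrac12\ln|S|+C,\\
\E\ln\bc(A,b)&\le\tfrac32\ln n+\tfrac12\ln|S|+C,\\
\E\ln\bm^\dagger(A),\ \E\ln\bm(A,b)&\le\tfrac12\ln n+\tfrac12\ln|S|+\ln\ln(3n)+C.
\end{align*}
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{th:sparse}]
By Cramer's rule and~\eqref{eq:quot},
\[
\bc_{k\ell}\le\cd(A)+\cd(A_{(\ell k)}),\qquad \bc_{(A^{-1}b)_k}\le\cd(A)+\cd(R_k).
\]
Each of these matrices has at most $2|S|$ free entries. Either its determinant vanishes identically, or Theorem~\ref{th:det} applies to it with $w=2W\le2n^{3/2}$. We may assume $t\ge C_1nW$ with $C_1$ large, since the first two claims are otherwise trivial. Then $t/2\ge64w\ln^3(t/2)$. Theorem~\ref{th:det}(ii) and a union bound over the output entries prove both claims.

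For the mixed numbers, let $F$ be $\operatorname{adj}A$ or $(\operatorname{adj}A)b$. By~\eqref{eq:quot} and Theorem~\ref{th:det}(i), it suffices to bound the tail of $\bm_F$. Treat $b$ as one more column. Given all columns but the $j$th, we have $F=Q_ja_j+r_j$ with $Q_j$ linear. Let $\|Q_j\|$ be its operator norm from Euclidean space to the output space. Then
\[
\bm_F\le\sum_jY_j,\qquad Y_j=\|Q_j\|\,\|a_j\|_2/\|F\| .
\]
If $Q_j\ne0$, choose a functional $f$ of norm one and a unit vector $u$ with $f\circ Q_j=\|Q_j\|\langle u,\cdot\rangle$. Write $a_j=z+\xi u$ with $z\perp u$, and put $\beta=f(r_j)/\|Q_j\|$. Then $Y_j\le(\|z\|_2+|\xi|)/|\xi+\beta|$. By Lemma~\ref{lem:one},
\[
\Prob\{\bm_F>t\}\le\sum_j\E\min\{1,Y_j/t\}\le C\big(W+\sqrt n\big)\frac{\ln t}t .\qedhere
\]
\end{proof}

The componentwise tail bounds cannot be improved as functions of $n$ and $|S|$.

\begin{proposition}\label{prop:opt}
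Let $n=md$ with $m\ge2$ and $d\ge3$. Let $S$ consist of the $d\times d$ blocks in positions $(r,r)$ and $(r+1,r)$, $r\in\mathbb Z/m\mathbb Z$, so that $|S|=2nd$. Then
\[
\liminf_{t\to\infty}t\Prob\{\bc^\dagger(A)>t\}\ge cn^2W,\qquad
\liminf_{t\to\infty}t\Prob\{\bc(A,b)>t\}\ge cnW .
\]
\end{proposition}

\begin{proof}
Let $\mathcal F$ be the family of the $n^2$ polynomials $\det A_{(\ell k)}$ for the first claim, and of the $n$ polynomials $\det R_k$ for the second.

We use a theorem of Frobenius (see~\cite{Sch}). Suppose that in a square pattern every nonempty proper set of columns meets more rows than it has members. Then the determinant is an irreducible polynomial involving all the free entries. In $S$, any $r\ge1$ columns meet at least $\min\{r+2,n\}$ rows. So the theorem applies to $A$, $A_{(\ell k)}$ and $R_k$. Their determinants involve different sets of variables, and hence none divides another.

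For $F\in\mathcal F$, let $E_F$ be the event that $\bc_F>t+\sqrt t$ while $\bc_G\le\sqrt t$ for every other $G\in\mathcal F\cup\{\det A\}$. These events are disjoint. By~\eqref{eq:quot}, each implies that the condition number in question exceeds $t$. It is enough to show
\begin{equation}\label{eq:fatou}
\liminf_{t\to\infty}t\Prob(E_F)\ge\omega\ge cn\sqrt d ,
\end{equation}
where $\omega$ and the other notation of Section~\ref{sec:det} refer to the matrix defining $F$.

Fix a column $j$ of that matrix. We claim that almost surely no such $G$ vanishes at $\xi=0$. The value of $G$ at $\xi=0$ is a rational function of the data. If it vanished with positive probability, it would vanish identically. Then $G$ would vanish at all real zeros of $F$ with $q_j\neq0$. Write $F=F_1a_e+F_0$ and $G=G_1a_e+G_0$, with $a_e$ a free entry of column $j$. Substituting $a_e=-F_0/F_1$ gives $F_1G_0=F_0G_1$, that is, $F_1G=G_1F$. Thus $F$ divides $G$, a contradiction.

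Now fix all data except $\xi$, so that each $\bc_G$ is bounded near $\xi=0$. By Lemma~\ref{lem:I}(b), the set of $\xi$ with $\bc_F>t+\sqrt t$ shrinks to $0$ as $t\to\infty$, and
\[
t\,\E_\xi[(Z_j/\bc_F)\mathbf 1_{E_F}]\longrightarrow\sqrt{2/\pi}\,\nu_j(z).
\]
Fatou's lemma and summation over $j$ give the first inequality in~\eqref{eq:fatou}.

For the second, take a column other than $b$. Its vector $u_j$ lives on two blocks of rows, each of size $d$ or $d-1$. The law of the matrix is invariant under rotations within each block of rows. So the two parts of $u_j$ are uniform in direction, and their lengths add up to at least $1$. We have $h(\rho x)\ge\rho h(x)$ for $0\le\rho\le1$. A uniform unit vector $v\in\R^{d'}$ with $d'\ge2$ satisfies $\E\sum_ih(v_i)\ge c\sqrt{d'}$, because $\frac12\le\sqrt{d'}\,|v_i|\le1$ with probability at least $c$. Hence $\omega_j\ge c\sqrt d$ for $n-1$ columns.
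\end{proof}

\section{Componentwise Condition of Triangular Matrices}

From now on $A=L_n=(a_{ij})$.

\begin{theorem}\label{th:tri}
For $n\ge3$ and $t\ge3$, with $\Lambda=\min\{n,\ln t\}$,
\[
\Prob\{\bc^\dagger(L_n)>t\}\asymp\min\Big\{1,\frac{n\Lambda^2}t\Big\},\qquad
\Prob\{\bc(L_n,b_n)>t\}\asymp\min\Big\{1,\frac{n\Lambda}t\Big\}.
\]
Moreover, for $t$ above an absolute constant,
\begin{equation}\label{eq:low}
\Prob\{\bc^\dagger(L_n)\le t\}\le e^{-cn\Lambda^2/t},\qquad
\Prob\{\bc(L_n,b_n)\le t\}\le e^{-cn\Lambda/t}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:tri}
For $n\ge3$, $\E\ln\bc^\dagger(L_n)=\ln(n\ln^2n)+O(1)$ and $\E\ln\bc(L_n,b_n)=\ln(n\ln n)+O(1)$.
\end{corollary}

\begin{proof}
Split~\eqref{eq:int} at $t_n=n\ln^2n$ or $t_n=n\ln n$, respectively. The upper tail bound shows that the integral beyond $t_n$ is $O(1)$. For large $n$, \eqref{eq:low} bounds the probability of not exceeding $t$ by $e^{-ct_n/t}$ on $[\sqrt n,t_n]$, and hence by $e^{-c\sqrt n}$ on $[1,\sqrt n]$. So the integral up to $t_n$ is $\ln t_n-O(1)$.
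\end{proof}

We first set up notation. For $\ell\le k$, let $v_j(k,\ell)\in\R^n$ have coordinates
\[
v_{ij}(k,\ell)=\gamma_{ki}a_{ij}\gamma_{j\ell}/\gamma_{k\ell}=-a_{ij}\,\partial_{ij}\gamma_{k\ell}/\gamma_{k\ell},
\]
and let $T_j(k,\ell)=\|v_j(k,\ell)\|_1$. Then $\bc_{k\ell}=\sum_{j=\ell}^kT_j(k,\ell)$ and $T_k(k,\ell)=1$. These quantities depend only on the diagonal block of $L_n$ with indices $\ell,\dots,k$.

Linear systems are a special case. If $L_{n+1}$ has first column $(a_{11},b_n)$ and trailing block $L_n$, then $x=L_n^{-1}b_n$ has coordinates $x_k=-a_{11}\gamma_{k+1,1}$. Therefore
\begin{equation}\label{eq:embed}
\bc(L_n,b_n)=\max_{k\ge2}\bc_{k1}(L_{n+1})-1 .
\end{equation}

For $\ell\le j<k$, put $X_{j\ell}=(\gamma_{i\ell})_{i\le j}$, $Y_{kj}=(\gamma_{ki})_{i>j}$ and $B_j=(a_{ii'})_{i>j\ge i'}$. These three objects depend on disjoint blocks of $L_n$, and block inversion gives
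\begin{equation}\label{eq:cut}
\gamma_{k\ell}=-Y_{kj}\rt B_jX_{j\ell}.
\end{equation}
Let $\hat x$ and $\hat y$ be the unit vectors along $X_{j\ell}$ and $Y_{kj}$. We also use the notation $X_{j\ell}$ for $j=n$.

As in~\cite{VT}, for $j>\ell$ we have $\gamma_{j\ell}=-\|X_{j-1,\ell}\|_2\,g/a_{jj}$, where $g$ and $a_{jj}$ are independent $N(0,1)$ given the earlier rows. Hence
\begin{equation}\label{eq:angle}
\|X_{j-1,\ell}\|_2=|\cos\phi_j|\,\|X_{j\ell}\|_2,\qquad |\gamma_{j\ell}|=|\sin\phi_j|\,\|X_{j\ell}\|_2,
\end{equation}
where the angle $\phi_j$ is uniform and independent of the earlier rows. Reflection in the antidiagonal preserves the law of $L_n$ and commutes with inversion. It transfers statements about columns of $\Gamma$ to rows.

Let $P_r$ be a product of $r$ independent copies of $|\cos\phi|$, with $\phi$ uniform. Then $\E P_r=(2/\pi)^r$ and $\E P_r^2=2^{-r}$. By the row version of~\eqref{eq:angle},
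\begin{equation}\label{eq:y}
|\hat y_{j+r}|\overset{d}{=}P_r\quad(1\le r<k-j),\qquad |\hat y_k|\overset{d}{=}P_{k-j-1}.
\end{equation}
Define
\begin{equation}\label{eq:alpha}
\alpha=\frac2\pi\sum_{r\ge1}\E\Big[P_r\sqrt{1-P_r^2}\Big].
\end{equation}

Finally, $F_{k\ell}=\gamma_{k\ell}\prod_{i=\ell}^ka_{ii}$ is, up to sign, the determinant of the Hessenberg submatrix $H_{k\ell}$ with rows $\ell+1,\dots,k$ and columns $\ell,\dots,k-1$.

\begin{lemma}\label{lem:entry}
Let $s=k-\ell\ge1$ and $t\ge4$.
\begin{enumerate}
\item[(a)] For $\ell\le j<k$, $\Prob\{T_j(k,\ell)>t\}=\omega_j/t+O(t^{-2})$ with $\omega_j\le5$. If $j>\ell$, then $\omega_j=\alpha+O((2/\pi)^{k-j})$.
\item[(b)] $\Prob\{\bc_{k\ell}>t\}\le Cs(\ln t)/t$.
\item[(c)] There is an absolute $C_0$ such that $t\ge C_0s\ln^3t$ implies $\Prob\{\bc_{k\ell}>t\}\le Cs/t$, and also $\Prob\{\bc_{k\ell}>t\}\ge cs/t$ if $s\ge2$.
\end{enumerate}
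\end{lemma}

\begin{proof}
We apply Section~\ref{sec:det} to $H_{k\ell}$, keeping the column indices of $L_n$. By the definition of $F_{k\ell}$,
\[
|T_j(k,\ell)-Z_j|\le1,\qquad |\bc_{k\ell}-\cd(H_{k\ell})|\le s+1 .
\]
By~\eqref{eq:cut}, $u_\ell=\pm\hat y$. For $\ell<j<k$, separating column $j$ in~\eqref{eq:cut} gives
\[
a_{jj}\gamma_{k\ell}=\|Y_{kj}\|_2\|X_{j-1,\ell}\|_2\Big(g\sum_{i>j}\hat y_ia_{ij}-g'a_{jj}\Big).
\]
Here $g$ is as above, and $g'=\sum_{i>j>i'}\hat y_ia_{ii'}\gamma_{i'\ell}/\|X_{j-1,\ell}\|_2$. The variables $g,g'$ are independent $N(0,1)$, are independent of $\hat y$, and do not involve column $j$. Thus, up to sign, $u_j$ has the law of $(\sin\phi,\hat y\cos\phi)$, with $\phi$ uniform and independent of $\hat y$.

By~\eqref{eq:y} and Minkowski's inequality, $w_j\le1+\sum_{r\ge0}2^{-r/2}\le5$ for all $j$. For $j>\ell$ we also get
\[
\omega_j=\frac2\pi\Big(\sum_{r=1}^{k-j}\E h(P_r)+\E h(P_{k-j})\Big).
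\]
Lemma~\ref{lem:col} now gives (a). Since $\E h(P_1)=1/\pi$, we have $\omega\ge2(s-1)/\pi^2$. Parts (b) and (c) follow from Theorem~\ref{th:det} with $w=5s$.
\end{proof}

\begin{lemma}\label{lem:align}
There are absolute constants $\eta,\lambda\in(0,1)$ such that, for $\ell<\ell'\le j$,
\[
\E\sin^\eta\angle(X_{j\ell},X_{j\ell'})\le\lambda^{j-\ell'} .
\]
\end{lemma}

\begin{proof}
The sine is the square root of the Gram determinant of the two vectors, divided by the product of their norms. For $j>\ell'$, let $\Pi$ be the orthogonal projection onto the plane spanned by $X_{j-1,\ell}$ and $X_{j-1,\ell'}$, and let $a=(a_{ji})_{i<j}$. Passing from $j-1$ to $j$ is a rank-one update of the Gram matrix. It multiplies the determinant by
\[
1+\|\Pi a\|_2^2/a_{jj}^2=U^{-2}.
\]
Given the earlier rows, $U$ is the absolute value of a coordinate of a uniform point on the unit sphere of $\R^3$. So it is uniform on $[0,1]$.

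By~\eqref{eq:angle}, the sine is multiplied by $|\cos\phi||\cos\phi'|/U$, where each angle is conditionally uniform. By H\"older's inequality, the conditional $\eta$th moment of this factor is at most
\[
(1-3\eta)^{-1/3}\big(\E|\cos\phi|^{3\eta}\big)^{2/3}=1-(2\ln2-1)\eta+O(\eta^2).
\]
This is less than $1$ for small $\eta$. Induction on $j$ completes the proof.
\end{proof}

\begin{lemma}[Locality]\label{lem:loc}
There is an absolute constant $K\ge30$ with the following property. Let $t\ge n\ge3$ and $M=\lceil K\ln t\rceil$. Outside an event of probability $O(t^{-2})$,
\[
\|v_j(k,\ell)-v_j(k',\ell')\|_1\le1/n
\]
for all $\ell,\ell'\le j<k,k'$ that satisfy both of these conditions:
\begin{itemize}
\item either $\ell=\ell'$ or $\ell,\ell'\le j-M$;
\item either $k=k'$ or $k,k'\ge j+M$.
\end{itemize}
\end{lemma}

\begin{proof}
By~\eqref{eq:cut} and $(\Gamma L_n)_{kj}=0$,
\[
v_{ij}=-\frac{\hat y_ia_{ij}\hat x_j}{\hat y\rt B_j\hat x}\quad(i>j),\qquad
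v_{jj}=-\sum_{i>j}v_{ij},\qquad v_{ij}=0\quad(i<j).
\]
These expressions do not change if $\hat x$ or $\hat y$ changes sign. Each of the at most $n^3$ denominators is $N(0,1)$. So, outside an event of probability $O(t^{-2})$, all denominators have modulus at least $t^{-5}$, and all $|a_{ij}|\le t$.

Let $\hat x',\hat y'$ correspond to $(k',\ell')$. For $K$ large, apply Lemma~\ref{lem:align}, its row version and Markov's inequality to at most $2n^3$ angles. Outside another event of probability $O(t^{-2})$, signs can be chosen in every case so that
\[
\|\hat x-\hat x'\|_2,\ \|\hat y-\hat y'\|_2\le2t^{-20}.
\]
The vector of numerators has $1$-norm at most $t^2$, and $\|B_j\|_2\le t^2$. So the numerators change by at most $4t^{-18}$ in $1$-norm, and the denominator by at most $4t^{-18}$. Including the diagonal coordinate, $v_j$ changes by at most $2(4t^{-13}+4t^{-6})\le1/n$.
\end{proof}

The next lemma serves for the lower bounds.

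\begin{lemma}\label{lem:block}
There is an absolute $C_2>1$ such that, for $m\ge3$ and $t\ge C_2^m$,
\[
\Prob\{\bc^\dagger(L_m)>t\}\ge cm^3/t,\qquad \Prob\{\bc(L_m,b_m)>t\}\ge cm^2/t .
\]
\end{lemma}

\begin{proof}
Take distinct pairs $\ell<k$ and $\ell'<k'$ in $[m]$, and write $F=F_{k\ell}$, $F'=F_{k'\ell'}$. By symmetry we may assume $[\ell',k']\not\subseteq[\ell,k]$. Then $a_{k'\ell'}$ does not occur in $F$, and its coefficient in $F'$ is $-\prod_{\ell'<i<k'}a_{ii}$. The coefficient of $a_{i,i-1}$ in $F_{i\ell}$ is $-F_{i-1,\ell}$, and $F_{\ell\ell}=1$.

For $g\sim N(0,1)$ and any $\beta$, we have $\E|g+\beta|^{-3/4}\le\mu:=\E|g|^{-3/4}<\infty$. Integrate first over $a_{k'\ell'}$, then over $a_{k,k-1},\dots,a_{\ell+1,\ell}$, and then over the diagonal. This gives
\[
\E|FF'|^{-3/4}\le\mu^{2m}.
\]
The polynomial $F$ is a signed sum of at most $2^m$ squarefree monomials of degree at most $m$. Hence $N=\sum_e|a_e\partial_eF|$ satisfies $\E N^{12}\le C^m$, and so does its analogue $N'$. Since $\cd(H_{k\ell})\ge k-\ell$, we have $\bc_{k\ell}\le3N/|F|$. By H\"older's inequality,
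\[
\E(\bc_{k\ell}\bc_{k'\ell'})^{2/3}\le C\big(\E|FF'|^{-3/4}\big)^{8/9}\big(\E(NN')^6\big)^{1/9}\le C^m .
\]
So both numbers exceed $t$ with probability at most $C^mt^{-4/3}$. Lemma~\ref{lem:entry}(c) and Bonferroni's inequality yield, for $C_2$ large,
\[
\Prob\{\bc^\dagger(L_m)>t\}\ge\frac ct\sum_{k-\ell\ge2}(k-\ell)-m^4C^mt^{-4/3}\ge\frac{c'm^3}t .
\]
For the second claim, use~\eqref{eq:embed} and repeat the argument in $L_{m+1}$ with only the pairs $(k,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tri}]
\emph{Upper bounds.} We may assume $t\ge C_1n$ with $C_1$ large. Take $M$ from Lemma~\ref{lem:loc}, and call a pair \emph{short} if $0\le k-\ell\le2M$. A short pair has $k-\ell\le C\Lambda$. By Lemma~\ref{lem:entry}(c), it satisfies $\Prob\{\bc_{k\ell}>t/4\}\le C\Lambda/t$.

Suppose $k-\ell>2M$. Compare $T_j(k,\ell)$ with $T_j(\ell+2M,\ell)$ when $j\le\ell+M$, with $T_j(k,k-2M)$ when $j\ge k-M$, and with $T_j(n,1)$ otherwise. Outside the exceptional event of Lemma~\ref{lem:loc},
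\begin{equation}\label{eq:long}
\bc_{k\ell}\le\bc_{\ell+2M,\ell}+\bc_{k,k-2M}+\bc_{n1}+1 .
\end{equation}
Such pairs exist only if $n>2M$, in which case $\Lambda=\ln t$. Lemma~\ref{lem:entry}(b) then gives $\Prob\{\bc_{n1}>t/4\}\le Cn\Lambda/t$.

There are $O(n\Lambda)$ short pairs, so a union bound proves the estimate for $\bc^\dagger$. For linear systems, work in $L_{n+1}$ with $\ell=1$. By~\eqref{eq:embed} and~\eqref{eq:long}, only $O(n)$ short pairs are needed, which saves a factor $\Lambda$.

\emph{Lower bounds.} Let $t\ge C_2^3$ and $m=\min\{n,\lfloor\ln t/\ln C_2\rfloor\}$, so that $m\ge3$ and $m\asymp\Lambda$. Take $\lfloor n/m\rfloor\ge n/(2m)$ consecutive diagonal blocks $L_I$ of size $m$. They are independent copies of $L_m$, and $\bc^\dagger(L_n)\ge\bc^\dagger(L_I)$ for each of them. Lemma~\ref{lem:block} gives the first inequality in~\eqref{eq:low}.

For linear systems, the part $x_I$ of the solution satisfies $L_Ix_I=b'$, where
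\[
b_i'=b_i-\sum_{j<\min I}a_{ij}x_j\qquad(i\in I).
\]
Any relative perturbation of $b_i'$ is obtained by applying the same relative perturbation to $b_i$ and to these $a_{ij}$. Hence $\bc(L_n,b_n)\ge\bc(L_I,b')$. Given the earlier rows, $b'$ is a multiple of a standard Gaussian vector independent of $L_I$, and $\bc$ is invariant under scaling of $b'$. So the numbers $\bc(L_I,b')$ are independent copies of $\bc(L_m,b_m)$. The second inequality in~\eqref{eq:low} follows from Lemma~\ref{lem:block}.

Finally, \eqref{eq:low} implies the lower tail estimates of the theorem for $t\ge C_2^3$. Monotonicity in $t$ covers $3\le t<C_2^3$.
\end{proof}

\section{Mixed Condition of Triangular Matrices}

\begin{theorem}\label{th:mixed}
Measure the output in an entrywise $p$-norm, $1\le p\le\infty$. Let $V_n$ be either $\bm^\dagger(L_n)$ or $\bm(L_n,b_n)$. As $n\to\infty$,
\[
\frac{V_n}{n\ln n}\to\alpha\ \text{ in probability},\qquad \E\ln V_n=\ln(\alpha n\ln n)+o(1).
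\]
\end{theorem}

We reduce both numbers to a sum of local terms. Take $t=n$ in Lemma~\ref{lem:loc}, so that $M=\lceil K\ln n\rceil$. Put
\[
J=\{j:2M<j\le n-2M\},\qquad \tau_j=T_j(j+M,j-M),\qquad \Sigma=\sum_{j\in J}\tau_j .
\]
As in~\eqref{eq:embed}, regard $(L_{n-1},b_{n-1})$ as part of $L_n$.

\begin{lemma}\label{lem:red}
With probability $1-O(n^{-1/4})$, the numbers $\bm^\dagger(L_n)$, $\bm(L_{n-1},b_{n-1})$ and $\Sigma$ all lie within $3\sqrt n$ of $\bc_{n1}$.
\end{lemma}

\begin{proof}
We may take $n$ large. Call $\{(k,\ell):k>n-M,\ \ell\le M\}$ the \emph{corner}. With probability $1-O(n^{-1/4})$, the conclusion of Lemma~\ref{lem:loc} and the following three statements hold.
\begin{enumerate}
\item $T_j(k,\ell)\le n^{1/3}$ for all $(k,\ell)$ in the corner and all $j\notin J$. This is a union bound over $O(M^3)$ cases of Lemma~\ref{lem:entry}(a).
\item $\bc^\dagger(L_n)\le n^2$, by Theorem~\ref{th:tri}.
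\item If $k\le n-M$, then $|\gamma_{k\ell}|$ is at most $n^{-9}$ times the largest modulus in its column. If $\ell>M$, the same holds for its row. Indeed, by~\eqref{eq:angle}, for $\ell\le n-M$ the ratio $\|X_{n-M,\ell}\|_2/\|X_{n\ell}\|_2$ has mean $(2/\pi)^M\le n^{-13}$. So all these ratios are at most $n^{-10}$ with probability at least $1-n^{-2}$. Rows follow by reflection.
\end{enumerate}
Locality and statement 1 give $|\Sigma-\bc_{n1}|\le\sqrt n$. They also give, for $(k,\ell)$ in the corner,
\begin{equation}\label{eq:corner}
\sum_j\|v_j(k,\ell)-v_j(n,1)\|_1\le\sqrt n .
\end{equation}

Let $\dot\Gamma$ be the derivative of $\Gamma$ in a direction $(\eps_{ij}a_{ij})$ with $|\eps_{ij}|\le1$. Put $\sigma=\sum_{i,j}\eps_{ij}v_{ij}(n,1)$. By~\eqref{eq:corner}, $|\dot\gamma_{k\ell}+\sigma\gamma_{k\ell}|\le\sqrt n\,|\gamma_{k\ell}|$ in the corner. Outside the corner, statement 2 bounds the left side by $2n^2|\gamma_{k\ell}|$. With statement 3 we obtain
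\[
\|\dot\Gamma+\sigma\Gamma\|_p\le(\sqrt n+2n^{-5})\|\Gamma\|_p\le2\sqrt n\,\|\Gamma\|_p .
\]
The maximum of $|\sigma|$ over all directions is $\bc_{n1}$. This proves the claim for $\bm^\dagger$.

The same estimate holds for the vector $(\gamma_{k1})_{k\ge2}$, since by statement 3 the largest entry of the first column lies in the corner. For the linear system we restrict to $\eps_{11}=0$. The maximum of $|\sigma|$ is then $\bc_{n1}-1$, and the claim for $\bm$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mixed}]
We use the truncation argument familiar from weak laws with infinite mean. The $\tau_j$ are identically distributed, and $\tau_j,\tau_{j'}$ are independent when $|j-j'|>2M$. For $\theta\ge\sqrt n$, let $\Sigma_\theta=\sum_{j\in J}\min\{\tau_j,\theta\}$. Lemma~\ref{lem:entry}(a) gives $\E\min\{\tau_j,\theta\}^2\le C\theta$, and hence
\[
\E\Sigma_\theta=(\alpha+o(1))\,n\ln\theta,\qquad \operatorname{Var}\Sigma_\theta\le CnM\theta .
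\]

First take $\theta=n\sqrt{\ln n}$. Then $\Prob\{\Sigma\ne\Sigma_\theta\}\le Cn/\theta\to0$, and the variance is $o(n^2\ln^2n)$. By Chebyshev's inequality, $\Sigma/(n\ln n)\to\alpha$ in probability. Lemma~\ref{lem:red} transfers this limit to $\bc_{n1}$ and to both mixed numbers.

Next take $\theta=n^{1-\delta}$ with fixed $0<\delta<1/4$. Since $\Sigma\ge\Sigma_\theta$, Chebyshev's inequality and Lemma~\ref{lem:red} give
\[
\Prob\{V_n<(1-2\delta)\alpha n\ln n\}=O_\delta(n^{-\delta}).
\]
As $V_n\ge1$ and $\delta$ is arbitrary, $\E\ln V_n\ge\ln(\alpha n\ln n)-o(1)$.

For the reverse inequality, Lemma~\ref{lem:entry}(b) gives
\[
\Prob\{\bc_{n1}>u\,n\ln n\}\le C(1+\ln u)/u\qquad(u\ge1).
\]
So the positive part of $\ln\big((\bc_{n1}+3\sqrt n)/(\alpha n\ln n)\big)$ is uniformly integrable. It tends to $0$ in probability, and therefore in mean. By Theorem~\ref{th:sparse}, $\E\ln^2V_n=O(\ln^2n)$. By the Cauchy--Schwarz inequality, the exceptional event of Lemma~\ref{lem:red} contributes only $O(n^{-1/8}\ln n)$ to $\E\ln V_n$. Hence $\E\ln V_n\le\ln(\alpha n\ln n)+o(1)$.
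\end{proof}

\section{Additional Remarks}

\noindent{\bf (1)}\quad
Forward substitution has componentwise backward error $O(nu)$, where $u$ is the unit round-off~\cite{W,H}. To first order in $u$, Corollary~\ref{cor:tri} therefore bounds the average loss of precision in the worst component of $L_n^{-1}b_n$, in natural logarithms, by $2\ln n+\ln\ln n+O(1)$. The same reasoning with the estimate of~\cite{CC} gives $6\ln n+O(1)$.

\medskip\noindent{\bf (2)}\quad
Theorem~\ref{th:tri} has two regimes. For $t\ge e^n$ the tail of $\bc^\dagger(L_n)$ has order $n^3/t$, so a union bound over the entries loses only a constant. For $t$ polynomial in $n$, that union bound loses a factor of order $(n/\ln n)^2$, because nearby entries are ill-conditioned together. Experiments in small dimension may mostly see the first regime. This is a possible explanation, which we have not tested, for the fitted slope $3.065$ reported in~\cite[\S6]{CC}.

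\medskip\noindent{\bf (3)}\quad
All our results concern centered Gaussian entries, so they do not supersede the smoothed bounds of~\cite{CC2}. Proposition~\ref{prop:opt} concerns tails, and does not assert a matching lower bound in expectation for those patterns. We leave open the limit laws of $\bc^\dagger(L_n)/(n\ln^2n)$ and $\bc(L_n,b_n)/(n\ln n)$.

\end{document}
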